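# ALL STRONG LIMITS OF DISCONTINUOUS GALERKIN SCHEMES ON RAPIDLY CHANGING MESHES FOR PLANAR PARABOLIC PDE'S, WITH CONSEQUENCES FOR OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discontinuous Galerkin time-stepping is studied for a parabolic equation in a polygon, with a monotone Lipschitz nonlinearity. The time step $\tau$ is uniform, and the Lagrange elements have degree $l$ and size $h$. The mesh may change at every step. Convergence is known when $h^{2l+2}/\tau\to0$. We determine all strong $L^2$ limits when $h^{2l+2}/\tau\to\infty$. For $l\le2$, a function is such a limit if and only if it satisfies the energy inequality. For higher degrees, at most finitely many moment equations must be added. Edge flips of a uniformly refined mesh produce every limit. The flips can also be chosen independently of the data, so that the scheme solves the equation perturbed by any given bounded monotone linear operator that respects these moments. The discrete optimal controls of the tracking problem then accumulate only at optimal controls of the perturbed equation. The characterization fails when $h^{2l+2}/\tau$ stays bounded.

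## 1. Introduction.

We consider the minimization of

$$J(y,g)=\frac12\int_0^T\|y-U\|^2_{L^2(\Omega)}dt+\frac\alpha2\int_0^T\|g\|^2_{L^2(\Omega)}dt \tag{1.1}$$

subject to

$$\begin{cases} y_t-\operatorname{div}[A(x)\nabla y]+\phi(y)=f+g&\text{in }Q=(0,T)\times\Omega,\\ y=0&\text{on }(0,T)\times\partial\Omega,\\ y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.2}$$

Here $\Omega\subset\mathbb R^2$ is a polygon, $\alpha>0$, and $\phi$ is nondecreasing and Lipschitz. The equation is discretized by the discontinuous Galerkin (DG) method of degree $k$ in time and by Lagrange elements of degree $l$ in space. One attraction of this method is that each time step may have its own mesh.

Chrysafinos and Karatzas [9] bound the error of the optimality system by an initial error, a projection error, and a "subspace error" caused by the changes of mesh. For smooth solutions the last term is $O(h^{l+1}\tau^{-1/2})$, so their estimate gives convergence when $h^{2l+2}/\tau\to0$. We ask what the scheme computes in the opposite regime,

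$$h^{2l+2}/\tau\to\infty. \tag{1.3}$$

There the scheme is still stable, and each of its spaces still has optimal approximation properties.

The answer is that, for $l\le2$, only the energy inequality remains of the equation. Let $a$ be the bilinear form of the elliptic operator and let $g=0$. Under (1.3), a function $y$ is the $L^2(Q)$ limit of the discrete states, for some choice of meshes, **if and only if**

$$\frac12\frac{d}{dt}\|y\|^2_{L^2(\Omega)}+a(y,y)+(\phi(y),y)\le\langle f,y\rangle \tag{1.4}$$

in the integrated sense of Section 3. For example, the scheme for the unforced heat equation can converge to minus the exact solution. For $l\ge3$, the limit must also satisfy (1.2) tested against the polynomials of degree at most $l$ that vanish on $\partial\Omega$, if there are any. The meshes we need are shape regular and quasi-uniform. For each $h$ they all have the same vertices and differ only by edge flips.

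Our main result, Theorem 5.9, is stronger. For the linear equation, it characterizes the linear families of data and limits that a single sequence of meshes produces simultaneously. In particular, let $M$ be a bounded monotone linear operator from $H_0^1(\Omega)$ to $H^{-1}(\Omega)$, and let $l\le2$. Then there are meshes on which the scheme for (1.2) converges, **for all data**, to the solution of

$$y_t-\operatorname{div}[A(x)\nabla y]+My+\phi(y)=f+g. \tag{1.5}$$

Edge flips can thus create an arbitrary bounded divergence-free convection, any additional diffusion, or a nonlocal coupling. On these meshes, the discrete optimal controls approximate those of (1.5), for every $U$ and $\alpha$.

Condition (1.3) describes time steps much smaller than the customary ones. It is, however, exactly the condition under which the characterization holds (Remark 5.12).

The proof has three parts. Repeated flips in a region force the discrete solution to become a polynomial there. Such regions can be joined at points like the parts of a mechanical linkage, and the linkages generate every contraction of $L^2(\Omega)$ that fixes the polynomials vanishing on $\partial\Omega$. Finally, every admissible limit is approximated by true solutions interrupted by finitely many of these contractions.

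### 1.1. Related results.

The closest earlier work is that of Dupont [13]. He analyzed Galerkin methods with changing spaces and gave a one-dimensional example in which frequent changes of mesh lead to a wrong limit. Nonconvergence itself is therefore known. To our knowledge, the set of possible limits has not been determined before.

Error estimates for DG schemes with changing meshes are given in [14] and [10], and the subspace error of [9] comes from [10]. For a fixed mesh, convergence without a relation between $\tau$ and $h$ is proved in [8, 22]. An extension to varying subspaces is suggested in [9, Remark 4.7]. Theorem 5.14 shows what can happen in such an extension if no further condition is imposed. Other effects of mesh changes are studied in [3, 4, 17], and a posteriori bounds for unrelated meshes are given in [7].

Several ideas in the proof come from elsewhere.

- Camar-Eddine and Seppecher [6] realize general quadratic energies as limits of elastic structures. Section 5.2 is in that spirit, and its algebra resembles von Staudt's constructions in projective geometry.
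- Rotating a vector by many projections is the device of the quantum Zeno effect [2]. Products of general orthogonal projections are studied in [18, 19].
- Lemma 5.2 is a Poincaré inequality for piecewise polynomials in the spirit of [5].
- Proposition 3.3 uses the factorization argument of Douglas [12].

The form of the main result recalls the $h$-principles of fluid dynamics [11], although no convex integration is used.

### 1.2. Synopsis.

Section 2 fixes the notation and the meshes. Section 3 describes the candidate limits and approximates them by solutions with impulses. Section 4 contains the scheme, its stability, and the conditions that every limit must satisfy. Section 5 constructs the meshes and proves the main results. Standard facts are quoted in Appendix A.

## 2. Preliminaries.

Let $H=L^2(\Omega)$, with product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $V=H_0^1(\Omega)$, with

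$$a(u,v)=\int_\Omega A\nabla u\cdot\nabla v\,dx,\qquad \|v\|_V^2=a(v,v).$$

The associated operator is $\mathcal A:V\to V^*$. We write $L^p(X)$ for $L^p[0,T;X]$, and $P_Z$ for the orthogonal projection of $H$ onto a closed subspace $Z$. The data satisfy $y_0\in H$, $f\in L^2(V^*)$ and $U\in L^2(Q)$.

The following assumption holds throughout.

**ASSUMPTION 2.1.**

*(a) $\Omega$ is a bounded connected Lipschitz polygon. The matrix $A(x)$ is measurable, bounded, symmetric and uniformly positive definite.*

*(b) $\phi:\mathbb R\to\mathbb R$ is nondecreasing and globally Lipschitz.*

*(c) $\mathcal T_1$ is a conforming triangulation of $\Omega$ in which any two triangles with a common edge form a strictly convex quadrilateral.*

Every acute triangulation satisfies (c), and every polygon has one [20]. The usual triangulation of a square also satisfies (c).

For $h=2^{-j}$, let $\mathcal T_h$ be obtained from $\mathcal T_1$ by $j$ uniform subdivisions of each triangle into four. Two adjacent triangles of $\mathcal T_h$ form either a parallelogram or a scaled copy of a quadrilateral of $\mathcal T_1$. Thus (c) persists, and only finitely many shapes occur. To *flip* an interior edge is to replace it by the other diagonal of its quadrilateral.

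**DEFINITION 2.2.** *A flip mesh of level $h$ is obtained from $\mathcal T_h$ by flipping a set of interior edges, no two of which belong to the same triangle.*

Flip meshes are conforming, uniformly shape regular and quasi-uniform.

Fix integers $k\ge0$ and $l\ge1$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^2$ of degree at most $l$, and set

$$\mathcal P^0=\{p\in\mathcal P:p=0\text{ on }\partial\Omega\},\qquad \Pi=P_{\mathcal P^0},\qquad \Pi^\perp=I-\Pi.$$

If the sides of $\Omega$ lie on more than $l$ distinct lines, then $\mathcal P^0=\{0\}$. This is always the case for $l\le2$. Finally, let

$$\mathcal C=\{K\in\mathcal L(H):\ \|K\|\le1,\ Kp=p\text{ for all }p\in\mathcal P^0\}.$$

## 3. The continuous problem.

### 3.1. Dissipative triples.

**DEFINITION 3.1.** *Let $y\in L^\infty(H)\cap L^2(V)$, and set $y(0)=y_0$. The triple $(y_0,f,y)$ is dissipative if there is a null set $\mathcal N\subset(0,T]$ such that, for all $s<t$ in $[0,T]\setminus\mathcal N$,*

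$$\|y(t)\|^2+2\int_s^ta(y,y)\le\|y(s)\|^2+2\int_s^t\langle f,y\rangle, \tag{3.1}$$

$$(y(t),p)+\int_s^ta(y,p)=(y(s),p)+\int_s^t\langle f,p\rangle\qquad\forall p\in\mathcal P^0. \tag{3.2}$$

No continuity in time is required. Multiples of a dissipative triple are dissipative. Taking $s=0$ in (3.1) gives

$$\|y\|_{L^\infty(H)}+\|y\|_{L^2(V)}\le C\big(\|y_0\|^2+\|f\|^2_{L^2(V^*)}\big)^{1/2}. \tag{3.3}$$

On a linear space of dissipative triples $c=(y_0,f,y)$, the square root on the right is therefore a norm. We denote it by $|c|$.

**EXAMPLE 3.2.** Let $M(t):V\to V^*$ be linear, uniformly bounded and weakly measurable in $t$, with

$$\langle M(t)v,v\rangle\ge0,\qquad\langle M(t)v,p\rangle=0\qquad\forall v\in V,\ p\in\mathcal P^0. \tag{3.4}$$

The problem $y_t+\mathcal Ay+My=f$, $y(0)=y_0$, has a unique solution in $L^2(V)\cap H^1(V^*)$. The resulting triples form a linear space, and all of them are dissipative.

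### 3.2. Approximation by solutions with impulses.

**PROPOSITION 3.3.** *Let $\mathcal Y$ be a finite-dimensional linear space of dissipative triples, and let $\epsilon>0$. There are times $0=s_0<s_1<\dots<s_m<s_{m+1}=T$ and operators $K_1,\dots,K_m\in\mathcal C$ with the following property. For every $c=(y_0,f,y)\in\mathcal Y$, the solution of*

$$\tilde z_t+\mathcal A\tilde z=f\ \text{ on each }(s_i,s_{i+1}),\qquad\tilde z(0)=y_0,\qquad\tilde z(s_i+)=K_i\tilde z(s_i-) \tag{3.5}$$

*satisfies $\|\tilde z-y\|_{L^2(Q)}\le\epsilon|c|$.*

*Proof.* Choose representatives of $y$ that depend linearly on $c$. Using a countable dense subset of $\mathcal Y$, we find one null set $\mathcal N$ that serves for all $c$. All limits below are uniform for $|c|\le1$.

*Step 1: Choice of the times.* Let $\delta=T/m$ and $s_i=\sigma+(i-1)\delta$ for $1\le i\le m$, where $\sigma\in(0,\delta)$. Put $y_i=y(s_i)$. Let $y^*=y_i$ on $(s_i,s_{i+1})$ for $i\ge1$.

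Extend $y$ by zero beyond $T$. The mean over $\sigma$ of $\int_{s_1}^T\|y-y^*\|_V^2$ is at most

$$\frac1\delta\int_0^\delta\int_0^T\|y(s+\rho)-y(s)\|_V^2\,ds\,d\rho,$$

which tends to zero as $m\to\infty$. We can therefore choose $\sigma$ so that $s_1,\dots,s_m\notin\mathcal N$ and $\int_{s_1}^T\|y-y^*\|_V^2\to0$.

*Step 2: Restarted solutions.* On $(s_i,s_{i+1})$, let $z$ solve $z_t+\mathcal Az=f$ with $z(s_i+)=y_i$. We claim that $z\to y$ in $L^2(V)$. The interval $(0,s_1)$ contributes $o(1)$, because there $z$ is the restriction of a fixed element of $L^2(V)$.

For $F\in L^2(V^*)$, let $\Lambda F$ solve $d_t+\mathcal Ad=F$ on each interval, with zero initial value on each. The energy estimate gives

$$\|\Lambda F\|_{L^2(V)}\le\|F\|_{L^2(V^*)},\qquad\|\Lambda F\|_{L^2(V)}\le C\delta^{1/2}\|F\|_{L^2(H)}.$$

By density, $\Lambda F\to0$ for each fixed $F\in L^2(V^*)$. On $(s_1,T)$ we have

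$$z-y^*=\Lambda(f-\mathcal Ay)+\Lambda\mathcal A(y-y^*),$$

and the claim follows.

*Step 3: The defects.* Put $z_i=z(s_i-)$. By (3.3), $\|y_i\|+\|z_i\|\le C|c|$. The function $z$ satisfies (3.2), and (3.1) with equality, on each interval. Comparison with $y$ gives

$$\|y_i\|^2\le\|z_i\|^2+2\int_{s_{i-1}}^{s_i}\big(a(z,z)-a(y,y)-\langle f,z-y\rangle\big),$$

$$\|\Pi(y_i-z_i)\|\le C\int_{s_{i-1}}^{s_i}\|y-z\|_V.$$

By Step 2, and since $\mathcal Y$ has finite dimension, there are numbers $\epsilon_i\ge0$ with $\sum_i\epsilon_i\to0$ such that, for all $c$,

$$\|\Pi(y_i-z_i)\|\le\epsilon_i|c|,\qquad\|\Pi^\perp y_i\|^2\le\|\Pi^\perp z_i\|^2+\epsilon_i|c|^2. \tag{3.6}$$

*Step 4: The impulses.* By (3.6), the assignment

$$(\Pi^\perp z_i,\ \epsilon_i^{1/2}c)\mapsto\Pi^\perp y_i$$

defines a linear contraction on a subspace of the Hilbert space $\Pi^\perp H\oplus\mathcal Y$. Extend it by zero on the orthogonal complement, and call the result $\hat K_i$. Then

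$$K_iu=\Pi u+\hat K_i(\Pi^\perp u,0)$$

defines an element of $\mathcal C$.

Let $\tilde z$ solve (3.5), and put $e_i=\tilde z(s_i+)-y_i$ and $\xi_i=\tilde z(s_i-)-z_i$. Then $e_0=0$ and $\|\xi_i\|\le\|e_{i-1}\|$. Since $\tilde z$ satisfies (3.1), we also have $\|e_i\|\le C|c|$. The identity

$$e_i=\Pi\xi_i+\Pi(z_i-y_i)+\hat K_i(\Pi^\perp\xi_i,-\epsilon_i^{1/2}c)$$

gives, for large $m$,

$$\|e_i\|^2\le(\|\Pi\xi_i\|+\epsilon_i|c|)^2+\|\Pi^\perp\xi_i\|^2+\epsilon_i|c|^2\le\|e_{i-1}\|^2+C\epsilon_i|c|^2.$$

Hence $\|\tilde z-z\|^2_{L^\infty(H)}\le\max_i\|e_i\|^2\le C|c|^2\sum_i\epsilon_i$. Together with Step 2, this proves the proposition. ∎

## 4. The discrete problem.

### 4.1. The fully-discrete scheme.

For each $h=2^{-j}$, let $\tau=\tau(h)=T/N$ and $t^n=n\tau$, where $\tau\to0$ as $h\to0$. A *schedule* assigns to each $h$ and each $n=1,\dots,N$ a conforming triangulation of $\Omega$. It is a *flip schedule* if all of these are flip meshes of level $h$.

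Let $U_h^n\subset V$ be the Lagrange space of degree $l$ on the $n$th triangulation. Note that $\mathcal P^0\subset U_h^n$.

On $I_n=(t^{n-1},t^n]$, the discrete state $y_h$ is a polynomial of degree at most $k$ with values in $U_h^n$. It satisfies, for all such polynomials $v$,

$$\int_{I_n}\big((y_{ht},v)+a(y_h,v)+(\phi(y_h),v)\big)+([y^{n-1}],v_+^{n-1})=\int_{I_n}\langle f+g,v\rangle. \tag{4.1}$$

Here $y^n=y_h(t^n)$ for $n\ge1$, $y^0=y_0$, $y_+^n=y_h(t^n+)$ and $[y^n]=y_+^n-y^n$. After integration by parts, this is the scheme of [9]. It is uniquely solvable by monotonicity.

We write $w_h=w_h[y_0,f]$ for the solution with $\phi=0$ and $g=0$. The step function equal to $w^n$ on $I_n$ is denoted by $\bar w_h$.

### 4.2. Stability estimates.

The following bounds are standard; see [10].

**LEMMA 4.1.** *For every schedule and all $m<n$,*

$$\|w^n\|^2+\sum_{j=m}^{n-1}\|[w^j]\|^2+2\int_{t^m}^{t^n}a(w_h,w_h)=\|w^m\|^2+2\int_{t^m}^{t^n}\langle f,w_h\rangle. \tag{4.2}$$

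*Moreover, with $C$ independent of the schedule,*

$$\|w_h\|^2_{L^\infty(H)}+\|w_h\|^2_{L^2(V)}+\sum_j\|[w^j]\|^2+\tau^{-1}\|w_h-\bar w_h\|^2_{L^2(Q)}\le C\big(\|y_0\|^2+\|f\|^2_{L^2(V^*)}\big). \tag{4.3}$$

*Proof.* Testing with $w_h$ gives (4.2). Testing with $(t-t^{n-1})w_{ht}$, and using the equivalence of norms on polynomials in time, gives

$$\sup_{I_n}\|w_h-w^n\|^2\le C_k\int_{I_n}(t-t^{n-1})\|w_{ht}\|^2\le C_k\int_{I_n}\big(\|w_h\|_V^2+\|f\|_{V^*}^2\big).$$

These two relations imply (4.3). ∎

**LEMMA 4.2.** *Let $y\in L^2(Q)$, let $y_h$ solve (4.1), and let $w_h=w_h[y_0,f+g-\phi(y)]$. Then, for every schedule,*

$$C^{-1}\|y-w_h\|_{L^2(Q)}\le\|y-y_h\|_{L^2(Q)}\le C\|y-w_h\|_{L^2(Q)}.$$

*Proof.* The difference $\theta=y_h-w_h$ equals $w_h[0,\phi(y)-\phi(y_h)]$. Thus (4.3) gives the first inequality. By (4.2) and monotonicity,

$$\int_0^Ta(\theta,\theta)\le\int_0^T(\phi(y)-\phi(y_h),\theta)\le\int_0^T(\phi(y)-\phi(w_h),\theta).$$

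The Lipschitz bound and Poincaré's inequality give the second. ∎

### 4.3. Necessary conditions on limits.

**PROPOSITION 4.3.** *If $w_h[y_0,f]\to y$ in $L^2(Q)$ for some schedule, then $(y_0,f,y)$ is dissipative. Moreover, along a subsequence and for almost every $t$,*

$$\limsup_{h\to0}\sum_{t^j<t}\|[w^j]\|^2\le D(t):=\|y_0\|^2-\|y(t)\|^2+2\int_0^t\big(\langle f,y\rangle-a(y,y)\big). \tag{4.4}$$

*Proof.* By (4.3), $y\in L^\infty(H)\cap L^2(V)$, $w_h\rightharpoonup y$ in $L^2(V)$, and $\bar w_h\to y$ in $L^2(Q)$. Along a subsequence, $\bar w_h(t)\to y(t)$ in $H$ for almost every $t$.

Apply (4.2) between the first nodes at or after $s$ and $t$. Weak lower semicontinuity gives (3.1) and (4.4). Testing the scheme with a constant $p\in\mathcal P^0$ gives (3.2). ∎

**PROPOSITION 4.4.** *Consider a schedule of uniformly shape regular, quasi-uniform meshes of size comparable to $h$. Let $z$ solve $z_t+\mathcal Az=f$, $z(0)=y_0$.*

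*(a) Suppose that $h^{2l+2}/\tau\to0$, or that all meshes of level $h$ refine $\mathcal T_h$. Then $w_h\to z$ in $L^2(V)$ and $w^N\to z(T)$ in $H$. The same holds on time intervals whose end nodes converge, with starting values that converge in $H$.*

*(b) Suppose that $h^{2l+2}/\tau$ is bounded, that $w_h\to y$ in $L^2(Q)$, and that $D(t)=0$ almost everywhere. Then $y=z$.*

*Proof.* Let $u\in C_c^\infty(\Omega)$, $\psi\in C^\infty[0,T]$ and $P_n=P_{U_h^n}$. On $I_n$, let $\pi\psi$ be the polynomial of degree at most $k$ that equals $\psi$ at $t^{n-1}$ and has the same moments of degree less than $k$. Testing with $(\pi\psi)P_nu$ and summing gives

$$\begin{aligned}\psi(T)(w^N,u)-\psi(0)(y_0,u)-\int_0^T\psi'(w_h,u)&+\sum_n\int_{I_n}\pi\psi\,\big(a(w_h,P_nu)-\langle f,P_nu\rangle\big)\\&=\sum_n\psi(t^{n-1})([w^{n-1}],u-P_nu).\end{aligned}\tag{4.5}$$

Here $\pi\psi\to\psi$ uniformly, and $P_nu\to u$ in $V$ uniformly in $n$. The right side is bounded by

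$$C_u\,h^{l+1}\tau^{-1/2}\Big(\sum_n\psi(t^{n-1})^2\|[w^{n-1}]\|^2\Big)^{1/2}.$$

In the first case of (a), this tends to zero by (4.3). In the second case, replace $u$ by its interpolant on $\mathcal T_h$; the right side of (4.5) then vanishes. In both cases every weak cluster point of $(w_h,w^N)$ equals $(z,z(T))$. By (4.2),

$$\limsup\big(\|w^N\|^2+2\|w_h\|^2_{L^2(V)}\big)\le\|z(T)\|^2+2\|z\|^2_{L^2(V)},$$

so the convergence is strong. The argument is unchanged on subintervals.

For (b), take $\psi$ vanishing near $T$. By (4.4), the right side of (4.5) tends to zero along a subsequence. Hence $y$ is a weak solution, and $y=z$. ∎

## 5. Limits of the scheme.

In this section (1.3) is assumed, unless stated otherwise.

### 5.1. Auxiliary projections.

One step of the scheme with $f=g=0$ and $\phi=0$ maps $u\in H$ to $Ru$. By Appendix A(i), $R$ is self-adjoint on $H$, with spectrum in $[-1+c_k,1]$ for some $c_k>0$. Consequently,

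$$\|u-Ru\|^2\le C_k\big(\|u\|^2-\|Ru\|^2\big). \tag{5.1}$$

A *word* is a finite list of flip meshes of one level. Its operator is the product of the corresponding one-step operators. Its duration is its length times $\tau$.

**DEFINITION 5.1.** *An operator $K$ belongs to $\mathcal S$ if there are words, one for each level $h$, whose durations tend to zero and whose operators converge strongly to $K$. A closed subspace $Z\subset H$ belongs to $\mathcal K$ if $P_Z\in\mathcal S$.*

Concatenation shows that $\mathcal S$ is closed under products. A diagonal argument shows that it is closed under strong limits, since the strong topology on the contractions of $H$ is metrizable. By Appendix A(ii), $\mathcal K$ is closed under finite intersections.

We now produce some elements of $\mathcal K$. A *cell* is a closed triangle of some $\mathcal T_{h_0}$, or the union of two such triangles with a common edge. A *frame* is one of the following:

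- a single cell;
- a pair of triangles of $\mathcal T_{h_0}$ that meet in exactly one vertex and do not touch $\partial\Omega$.

The *space $Z$ of a frame* consists of those $v\in H$ that agree on each of its cells $E$ with some $q_E\in\mathcal P$. We require $q_E=0$ on $E\cap\partial\Omega$. For a pair, we also require the two polynomials to agree at the common vertex.

Fix a frame, and let $h\le h_0$. Consider the edges of $\mathcal T_h$ whose two triangles lie in the same cell. Each edge shares a triangle with at most four others. We can therefore divide these edges into five classes, so that no triangle has two edges in one class.

Let $U_0$ be the Lagrange space on $\mathcal T_h$. For $1\le i\le5$, let $U_i$ be the space obtained by flipping the $i$th class. Put

$$Z_h=\{v\in U_0:\ v\text{ is a polynomial on each cell}\}.$$

Then $Z_h\subset U_i$ for all $i$, and $Z_h\subset Z_{h/2}\subset Z$.

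The union of the $Z_h$ is dense in $Z$. Indeed, admissible polynomials $q_E$ extend to an element of $Z_h$ by setting the remaining nodal values to zero. Smooth functions compactly supported away from the cells are approximated by their interpolants.

**LEMMA 5.2.** *For $v\in U_0$, put $\delta^2=\sum_{i=1}^5\|v-P_{U_i}v\|^2$. For each cell $E$ of the frame there is $q\in\mathcal P$ such that*

$$\|v-q\|_{L^\infty(E)}\le C_E\,h^{-l-1}\delta.$$

*Proof.* Let $e$ be an edge of class $i$ inside $E$, with triangles $T_e$ and $T_e'$. Put $\delta_e=\|v-P_{U_i}v\|_{L^2(T_e\cup T_e')}$. Then $\sum_e\delta_e^2\le\delta^2$.

A triangle created by flipping $e$ overlaps both $T_e$ and $T_e'$ in triangles of size comparable to $h$, of finitely many shapes. On it, $P_{U_i}v$ is a single polynomial. Compare the two polynomial pieces of $v$ with this one. Scaling and equivalence of norms show that the jumps across $e$ satisfy

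$$|[\partial^\beta v]|\le Ch^{-1-|\beta|}\delta_e.$$

There are $O(h^{-2})$ edges. Hence, for $|\beta|\le l$,

$$\sum_e\int_e|[\partial^\beta v]|\le Ch^{-|\beta|}\sum_e\delta_e\le Ch^{-l-1}\delta. \tag{5.2}$$

Choose $q\in\mathcal P$ so that all elementwise derivatives of $w=v-q$ of order at most $l$ have mean zero on $E$. The total variation of an elementwise derivative of order $j$ is bounded by (5.2) and by the $L^1$ norms of the elementwise derivatives of order $j+1$. The latter vanish for $j=l$.

Apply Poincaré's inequality in $BV(E)$ for $j=l,l-1,\dots,0$. All these derivatives then have $BV$ norm at most $C_Eh^{-l-1}\delta$. Since $w$ is continuous and $l\ge1$, this bounds $\|w\|_{W^{1,1}(E)}+|\nabla w|_{BV(E)}$. Appendix A(iv) completes the proof. ∎

**LEMMA 5.3.** *The space of every frame belongs to $\mathcal K$.*

*Proof.* Let $R_i$ be the one-step operator for $U_i$, and put

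$$F=R_5\cdots R_1R_0,\qquad G=F^*F=R_0\cdots R_5R_5\cdots R_0.$$

Thus $G$ is the operator of a word of length twelve, and $0\le G\le I$. By (1.3), there are integers $m=m(h)$ with

$$m\tau\to0,\qquad mh^{2l+2}\to\infty.$$

We show that $G^m\to P_Z$ strongly.

Let $u\in H$ and $v_h=G^mu\in U_0$. Apply (5.1) to the six steps of $F$, starting from $v_h$. Each space $U_i$ contains one of the iterates, so

$$\sum_{i=1}^5\|v_h-P_{U_i}v_h\|^2\le C\big(\|v_h\|^2-\|Fv_h\|^2\big)=C\big((I-G)G^{2m}u,u\big)\le\frac Cm\|u\|^2.$$

By Lemma 5.2, the uniform distance of $v_h$ from $\mathcal P$ tends to zero on each cell.

Let $v$ be a weak cluster point of $v_h$. The approximating polynomials are bounded. Along a subsequence, $v_h$ therefore converges uniformly on each cell to a polynomial. The conditions on $\partial\Omega$ and at a common vertex pass to the limit. Hence $v\in Z$.

Now fix $h_1\le h_0$ and $z\in Z_{h_1}$. For $h\le h_1$, this function is an admissible test function at every step. By (4.2),

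$$|(v_h-u,z)|\le C(m\tau)^{1/2}\|u\|\,\|z\|_V\to0.$$

Thus $u-v\perp Z$, and $G^mu\rightharpoonup P_Zu$.

The same argument applies with $2m$ in place of $m$. Therefore $\|G^mu\|^2=(G^{2m}u,u)\to\|P_Zu\|^2$, and the convergence is strong. ∎

### 5.2. Linear constraints and contractions.

Let $E_1,\dots,E_m\subset\Omega$ be measurable sets of positive measure, disjoint up to null sets. For a linear subspace $\mathcal R\subset\mathcal P^m$, which we call a *relation*, define

$$Z(\mathcal R;E)=\{v\in H:\ v=p_i\text{ on }E_i\text{ for all }i,\text{ for some }(p_1,\dots,p_m)\in\mathcal R\}.$$

The polynomials $p_i$ are determined by $v$. We call $\mathcal R$ *constructible* if $Z(\mathcal R;E)\in\mathcal K$ for every choice of the sets.

**LEMMA 5.4.** *Let $|E_i^\nu\,\triangle\,E_i|\to0$ for each $i$ as $\nu\to\infty$.*

*(a) If all $|E_i|>0$ and the subspaces $\mathcal R^\nu$ converge to $\mathcal R$, then $P_{Z(\mathcal R^\nu;E^\nu)}\to P_{Z(\mathcal R;E)}$ strongly.*

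*(b) Suppose that $|E_m|=0$ and $|E_i|>0$ for $i<m$. Let $\mathcal R'$ be the image of $\mathcal R$ under deletion of the last coordinate. Then $P_{Z(\mathcal R;E^\nu)}\to P_{Z(\mathcal R';E_1,\dots,E_{m-1})}$ strongly.*

*Proof.* We verify the two conditions of Appendix A(iii).

Let $v$ belong to the limit space. In (a), choose $p^\nu\in\mathcal R^\nu$ converging to its tuple of polynomials. In (b), complete that tuple to a fixed element $p^\nu=p\in\mathcal R$. Set $v^\nu=p_i^\nu$ on $E_i^\nu$ and $v^\nu=v$ elsewhere. Then $v^\nu\to v$ in $H$.

Conversely, let $v^\nu\rightharpoonup v$, with $v^\nu$ in the $\nu$th space. If $|E_i|>0$, the norms of $L^2(E_i^\nu)$ are uniformly equivalent on $\mathcal P$. The corresponding polynomials $p_i^\nu$ therefore converge along a subsequence. Their limits agree with $v$ on $E_i$ and satisfy the limit relation. ∎

**LEMMA 5.5.** *The following relations are constructible:*

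*(a) $\mathcal P$, with $m=1$;*

*(b) $\{(p,q):p(x)=q(x)\}$, for each $x\in\Omega$;*

*(c) $\mathcal P^0$, with $m=1$.*

*Proof.* (a) Suppose first that $E$ is a union of triangles of some $\mathcal T_{h_0}$, connected through edges and not touching $\partial\Omega$. Then $Z(\mathcal P;E)$ is a finite intersection of spaces of cells, so it belongs to $\mathcal K$.

Every measurable $E$ is a limit in measure of such unions. To see this, approximate $E$ by finitely many closed squares in $\Omega$, and join them by polygonal arcs in $\Omega$. Then take all triangles of a fine $\mathcal T_{h_0}$ that meet the resulting compact connected set. Lemma 5.4(a) now applies.

(b) Let $x$ be a vertex of some $\mathcal T_{h_0}$ in the interior of a triangle of $\mathcal T_1$. At every fine level, two opposite triangles $B_1,B_2$ at $x$ form a frame, with space $Z_B$. Put

$$E_i'=\big(E_i\setminus(B_1\cup B_2)\big)\cup B_i.$$

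For the relation $\mathcal R$ in (b),

$$Z(\mathcal R;E')=Z(\mathcal P;E_1')\cap Z(\mathcal P;E_2')\cap Z_B\in\mathcal K.$$

Let the triangles shrink, and use Lemma 5.4(a). The vertices considered are dense, so the same lemma gives the result for all $x\in\Omega$.

(c) For each side of $\Omega$, choose a small triangle $B$ that meets $\partial\Omega$ exactly in an edge on that side. Let $E'$ be the union of $E$ and these triangles. Intersecting $Z(\mathcal P;E')$ with the spaces of the cells $B$ gives $Z(\mathcal P^0;E')$. Let the triangles shrink. ∎

**LEMMA 5.6.** *Constructible relations are preserved by intersection, permutation of variables, addition of an unconstrained variable, and deletion of a variable.*

*Proof.* The first three assertions follow from Lemma 5.5(a) and the closure of $\mathcal K$ under intersections.

For the last, let $E_1,\dots,E_{m-1}$ be given. Remove from $E_1$ a subset of small positive measure, and use it as $E_m$. Let its measure tend to zero, and apply Lemma 5.4(b). ∎

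We may thus combine constructible relations using "and" and "there exists".

**PROPOSITION 5.7.** *Every relation $\mathcal R\subset\mathcal P^m$ that contains $(p,\dots,p)$ for all $p\in\mathcal P^0$ is constructible.*

*Proof.* Put $d=\dim\mathcal P\ge3$.

*Step 1: Differences.* Call a subspace $S\subset\mathcal P$ *good* if the relation $p-q\in S$ is constructible. Intersections of good subspaces are good. So are sums, because $p-q\in S+S'$ means that there exists $s$ with $p-s\in S$ and $s-q\in S'$. By Lemma 5.5(b), the kernel of each point evaluation in $\Omega$ is good.

Let $p_*$ be a product of $l$ affine functions that vanish on distinct parallel lines meeting $\Omega$. A polynomial in $\mathcal P$ that vanishes at all zeros of $p_*$ in $\Omega$ is a multiple of $p_*$. Hence there are $d-1$ such zeros whose evaluation functionals are linearly independent.

The gradient of $p_*$ does not vanish at these points. Therefore every $p$ in some neighborhood $O$ of $p_*$ has $d-1$ nearby zeros with independent evaluation functionals. The intersection of their kernels is $\operatorname{span}\{p\}$, which is thus good.

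Given $q\ne0$, choose $p',p''\in O$ so that $q,p',p''$ are independent. The plane $\operatorname{span}\{q,p'\}$ is good, since it is spanned by $p'$ and $p'+\epsilon q\in O$ for small $\epsilon>0$. The same holds with $p''$. The two planes intersect in $\operatorname{span}\{q\}$. Thus all lines are good, and so all subspaces are good.

*Step 2: Linear maps.* Introduce a further variable $o\in\mathcal P$, which serves as an origin. Call a linear map $L:\mathcal P^j\to\mathcal P$ constructible if

$$s-o=L(p_1-o,\dots,p_j-o)$$

is a constructible relation in $(o,p_1,\dots,p_j,s)$. By Lemma 5.6, compositions of constructible maps are constructible.

Let $\mathcal P=S\oplus S'$, with associated projections $\pi$ and $\pi'$. The map $\pi$ is constructible, through the relations $s-o\in S$ and $p-s\in S'$. So is the map $(u,u')\mapsto\pi u+\pi'u'$, through $s-p\in S'$ and $s-p'\in S$.

Every rank-one map $u\mapsto\lambda(u)e$ is constructible. Indeed, choose $b\notin\operatorname{span}\{e\}$ with $\lambda(b)=1$, and a functional $\kappa$ with $\kappa(b)=\kappa(e)=1$. The map is then the composition of the projections $u\mapsto\lambda(u)b$ and $u\mapsto\kappa(u)e$.

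Now take $S,S'$ nontrivial, nonzero elements $e\in S$ and $e'\in S'$, and a functional $\kappa$ with $\kappa(e)=\kappa(e')=1$. For nonzero functionals $\lambda,\lambda'$,

$$\big(\lambda(u)+\lambda'(u')\big)e=\kappa\Big(\pi\big(\lambda(u)e\big)+\pi'\big(\lambda'(u')e'\big)\Big)e.$$

The right side is a composition of constructible maps. By induction, $(u_1,\dots,u_m)\mapsto\big(\sum_i\lambda_i(u_i)\big)e$ is constructible whenever the $\lambda_i$ are not all zero.

*Step 3: Hyperplanes.* Impose $s=o$, which is allowed by Step 1, and delete $s$. This gives the relation $\sum_i\lambda_i(p_i-o)=0$.

Suppose that $\sum_i\lambda_i$ vanishes on $\mathcal P^0$. Impose $o\in\mathcal P^0$, using Lemma 5.5(c), and delete $o$. The result is the hyperplane $\sum_i\lambda_i(p_i)=0$. Every relation in the statement is a finite intersection of such hyperplanes, or is all of $\mathcal P^m$. ∎

**THEOREM 5.8.** *Under (1.3), every contraction of $H$ that fixes $\mathcal P^0$ pointwise belongs to $\mathcal S$.*

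*Proof.* Take for $E_i$ all the triangles of some $\mathcal T_{h_0}$. By Proposition 5.7, $\mathcal K$ contains every space of piecewise polynomials of degree at most $l$ on $\mathcal T_{h_0}$ that contains $\mathcal P^0$. These piecewise polynomials need not be continuous. By approximation, $\mathcal K$ contains $\mathcal P^0\oplus X$ for every finite-dimensional $X\subset H_1:=\Pi^\perp H$.

Let $K\in\mathcal C$. A contraction and its adjoint have the same fixed vectors, so $KH_1\subset H_1$. It suffices to approximate $K$ on each finite-dimensional $X\subset H_1$ by products of projections onto finite-dimensional subspaces of $H_1$.

Let $L_0,L_1:X\to H_1$ be isometries with orthogonal ranges, and put

$$L(\theta)=\cos\theta\,L_0+\sin\theta\,L_1.$$

Each $L(\theta)$ is an isometry, and

$$P_{L(\theta+\gamma)X}\,L(\theta)=\cos\gamma\;L(\theta+\gamma).$$

A product of $\nu$ such projections maps $L_0x$ to $\cos^\nu\!\big(\tfrac{\pi}{2\nu}\big)L_1x$, which tends to $L_1x$. Since $H_1$ has infinite dimension, we may pass through a third isometry whose range is orthogonal to two given ones. In this way every isometry $X\to H_1$ is approximated on $X$.

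Finally, choose a linear map $B:X\to H_1$ with range orthogonal to $KX$ and with $\|Bx\|^2=\|x\|^2-\|Kx\|^2$. Then $K+B$ is an isometry on $X$, and $P_{KX}(K+B)=K$ on $X$. ∎

### 5.3. Characterization of the limits.

**THEOREM 5.9.** *Let Assumption 2.1 and (1.3) hold, and let $k\ge0$, $l\ge1$. For a linear subspace $\mathcal Y\subset H\times L^2(V^*)\times L^2(Q)$, the following are equivalent.*

*(i) Every element of $\mathcal Y$ is dissipative.*

*(ii) There is a flip schedule for which $w_h[y_0,f]\to y$ in $L^2(Q)$ for all $(y_0,f,y)\in\mathcal Y$.*

*(iii) There is a schedule of arbitrary triangulations with the same property.*

*In (ii), the mesh can be taken equal to $\mathcal T_h$ outside a set of times whose measure tends to zero.*

*Proof.* Clearly (ii) implies (iii), and Proposition 4.3 shows that (iii) implies (i). Assume (i).

*Step 1: Finitely many impulses.* Fix times $s_i$ and operators $K_i\in\mathcal C$ as in (3.5). Theorem 5.8 provides words for each $K_i$. Insert the word for $K_i$ at the first node after $s_i$, and use $\mathcal T_h$ at all other steps. For small $h$, the words do not overlap and they end before $T$.

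We claim that $w_h[y_0,f]\to\tilde z$ in $L^2(Q)$ for all data. Between words, Proposition 4.4(a) gives convergence in $L^2$ and convergence of the final value, provided that the starting value converges.

During a word, the final value is the operator of the word applied to the starting value, plus a contribution of $f$. By (4.2), that contribution is bounded by the $L^2(V^*)$ norm of $f$ over the duration of the word, so it tends to zero. Hence a starting value that converges to $\tilde z(s_i-)$ is mapped to a value that converges to $K_i\tilde z(s_i-)$.

By (4.3), the words contribute $o(1)$ to the $L^2(Q)$ norm. The claim follows by induction on $i$.

*Step 2: Diagonal argument.* The space $(\mathcal Y,|\cdot|)$ embeds isometrically in the separable space of data. Choose increasing finite-dimensional subspaces $\mathcal Y_\nu$ with dense union.

By Proposition 3.3 and Step 1, for each $\nu$ there are a flip schedule and a number $h_\nu$ with two properties for $h\le h_\nu$. First,

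$$\|w_h[y_0,f]-y\|_{L^2(Q)}\le|c|/\nu\qquad\forall c=(y_0,f,y)\in\mathcal Y_\nu.$$

Second, the total duration of the words is at most $1/\nu$.

Take $h_\nu$ strictly decreasing to zero, and use the $\nu$th schedule for $h_{\nu+1}<h\le h_\nu$. This gives convergence on $\bigcup_\nu\mathcal Y_\nu$. The bounds (3.3) and (4.3) extend it to $\mathcal Y$. ∎

**COROLLARY 5.10.** *Assume (1.3), and fix $y_0$, $f$ and $g\in L^2(Q)$. A function $y$ is the $L^2(Q)$ limit of the solutions of (4.1), for some schedule, if and only if $(y_0,f+g-\phi(y),y)$ is dissipative. A flip schedule always suffices.*

*Proof.* Apply Theorem 5.9 to the span of this triple, and use Lemma 4.2. ∎

For $l\le2$, this is the characterization by (1.4).

**COROLLARY 5.11.** *Assume (1.3), and let $M$ be as in Example 3.2. There is a flip schedule, independent of $y_0,f,g$ and $\phi$, for which the solution of (4.1) converges in $L^2(Q)$ to the solution of (1.5) with $y(0)=y_0$ and zero boundary values.*

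*Proof.* Apply Theorem 5.9 to the space of Example 3.2. Equation (1.5) has a unique solution $y$ by monotonicity. This function solves the linear perturbed equation with right side $f+g-\phi(y)$. Lemma 4.2 completes the proof. ∎

If $\mathcal P^0=\{0\}$, we may take $Mv=b\cdot\nabla v$ for any bounded divergence-free field $b$. In this case $D(t)=0$ in (4.4). For the linear scheme it follows that $\sum_{t^j<t}\|[w^j]\|^2\to0$ for every $t<T$. The wrong limit is then reached with vanishing numerical dissipation.

**REMARK 5.12.** *Condition (1.3) is necessary for Theorem 5.9.* Suppose that $h^{2l+2}/\tau$ is bounded along a subsequence. Let $f\in H$ be nonzero, orthogonal to $\mathcal P^0$ and constant in time. The triple $(0,f,0)$ is dissipative, with $D\equiv0$, but $y=0$ does not solve the equation. By Proposition 4.4(b), no flip schedule produces it.

**REMARK 5.13.** *The result is not special to transfer by $L^2$ projection.* Replace $y^{n-1}$ in (4.1), for $n\ge2$, by its image under a transfer map $U_h^{n-1}\to U_h^n$. Assume only that this map is nonexpansive in $H$ and fixes $U_h^{n-1}\cap U_h^n$ pointwise. It may be nonlinear.

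For nested spaces, such a map is the $L^2$ projection. This is clear under refinement. Under coarsening, the image $v'$ of $v$ satisfies $\|v'-w\|\le\|v-w\|$ for all $w\in U_h^n$, which forces $v-v'\perp U_h^n$.

Let $U_i^+$ be the space obtained by drawing both diagonals in the quadrilaterals of class $i$. In Lemma 5.3, let $F$ run through $U_0,U_i^+,U_i,U_i^+,U_0$ for $i=1,\dots,5$. The proof changes only in its constants, and consecutive spaces are now nested. If these crossed meshes are allowed, every limit constructed above therefore occurs for every such transfer map.

### 5.4. The optimal control problem.

Let $J_h(g)=J(y_h(g),g)$ for $g\in L^2(Q)$, where $y_h(g)$ solves (4.1). The state depends only on the $L^2(Q)$ projection of $g$ onto the discrete space. Thus minimizers exist and belong to that space. They are the globally optimal discrete controls of [9].

Let $J^M(g)=J(y^M(g),g)$, where $y^M(g)$ solves (1.5).

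**THEOREM 5.14.** *Assume (1.3), let $M$ be as in Example 3.2, and use the schedule of Corollary 5.11. For any $y_0,f,U,\phi$ and $\alpha>0$, let $g_h$ minimize $J_h$. Then*

$$\min J_h\to\min J^M.$$

*Every subsequence of $(y_h(g_h),g_h)$ has a further subsequence that converges strongly in $L^2(Q)^2$ to an optimal pair for (1.1), (1.5). If $\phi=0$, the whole sequence converges.*

*Proof.* *Step 1: Weakly convergent forces.* Let $\gamma_h\rightharpoonup0$ in $L^2(Q)$, and put $v_h=w_h[0,\gamma_h]$. We show that $v_h\to0$ in $L^2(Q)$.

Let $u\in V$ be an eigenfunction of $\mathcal A$, and put $u_h=w_h[u,(\mathcal A+M)u]$. By the choice of the schedule, $u_h\to u$ in $L^2(Q)$.

By (4.2) and (4.3), the functions $t\mapsto\|\bar v_h(t)\pm\bar u_h(t)\|^2$ are uniformly bounded and have uniformly bounded variation. The same is then true of $(\bar v_h,\bar u_h)$. This sequence is therefore relatively compact in $L^2(0,T)$. By (4.3), so is the sequence $(v_h,u)$.

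This holds for every eigenfunction, and $v_h$ is bounded in $L^2(V)$. Hence $v_h$ is relatively compact in $L^2(Q)$. It follows from (4.2) that

$$\int_0^Ta(v_h,v_h)\le\int_0^T(\gamma_h,v_h)\to0.$$

*Step 2: States.* Let $g_h\rightharpoonup g$, and put $y=y^M(g)$. Step 1 and the choice of the schedule give $w_h[y_0,f+g_h-\phi(y)]\to y$. By Lemma 4.2, $y_h(g_h)\to y$ in $L^2(Q)$.

*Step 3: Minimizers.* The minimizers are bounded, because $J_h(g_h)\le J_h(0)\to J^M(0)$. Let $g_h\rightharpoonup g$ along a subsequence. For every $\tilde g\in L^2(Q)$, Step 2 gives

$$J^M(g)\le\liminf J_h(g_h)\le\limsup J_h(g_h)\le\lim J_h(\tilde g)=J^M(\tilde g).$$

Thus $g$ is optimal and the minimal values converge. Since the states converge strongly, $\|g_h\|_{L^2(Q)}\to\|g\|_{L^2(Q)}$. Hence the controls converge strongly. For $\phi=0$, the functional $J^M$ is strictly convex and its minimizer is unique. ∎

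**COROLLARY 5.15.** *Assume (1.3), and suppose that $(y_0,f-\phi(U),U)$ is dissipative. There is a flip schedule for which, for every $\alpha>0$, the discrete optimal values and controls tend to zero and the discrete optimal states tend to $U$ in $L^2(Q)$.*

*Proof.* By Corollary 5.10, there is a flip schedule with $y_h(0)\to U$. Then $\min J_h\le J_h(0)\to0$. ∎

The true optimal value is positive unless $U$ solves the uncontrolled equation. In Corollary 5.15, the changes of mesh do all the work of the control, at no cost.

## 6. Conclusion.

Flip meshes show a sharp dichotomy. If $h^{2l+2}/\tau\to0$, every schedule produces the solution of the equation. If $h^{2l+2}/\tau\to\infty$, the strong limits are restricted only by the energy inequality and by the finitely many equations (3.2).

The construction is qualitative and gives no rate of convergence. We have not classified the limits that are only weak, or the limits when $h^{2l+2}/\tau$ tends to a positive constant. The proof is for two space dimensions.

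## Appendix A. Quotation of standard results.

**(i)** [21, Chapter 12] Let $W\subset V$ be finite-dimensional, and let $A_W$ be the operator induced on $W$ by $a$. One homogeneous DG step maps $u$ to $r(\tau A_W)P_Wu$, where $r$ is the $(k,k+1)$ Padé approximant of $e^{-x}$. It satisfies $r(0)=1$, $|r(x)|<1$ for $x>0$, and $r(x)\to0$ as $x\to\infty$.

**(ii)** (von Neumann; see [16].) For closed subspaces $Z,Z'$ of a Hilbert space, $(P_ZP_{Z'})^n\to P_{Z\cap Z'}$ strongly.

**(iii)** (Mosco's criterion.) Suppose that every element of $Z$ is a strong limit of elements of $Z^\nu$. Suppose also that every weak cluster point of a bounded sequence $v^\nu\in Z^\nu$ lies in $Z$. Then $P_{Z^\nu}\to P_Z$ strongly. Indeed, these conditions identify each weak cluster point of $P_{Z^\nu}u$ as $P_Zu$, and $\|P_{Z^\nu}u\|^2=(P_{Z^\nu}u,u)$.

**(iv)** Let $E\subset\mathbb R^2$ be a bounded convex polygon. A function $w$ of mean zero satisfies $\|w\|_{L^1(E)}\le C_E|w|_{BV(E)}$; see [15]. Moreover, $W^{2,1}(E)\subset L^\infty(E)$ by [1, Theorem 4.12]. Applying this embedding to mollifications, on slightly contracted copies of $E$, gives

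$$\|w\|_{L^\infty(E)}\le C_E\big(\|w\|_{W^{1,1}(E)}+|\nabla w|_{BV(E)}\big).$$

## REFERENCES

[1] R. A. Adams and J. J. F. Fournier, *Sobolev Spaces*, 2nd ed., Academic Press, 2003.

[2] Y. Aharonov and M. Vardi, Meaning of an individual "Feynman path", *Phys. Rev. D*, 21 (1980), pp. 2235–2240.

[3] E. Bänsch, F. Karakatsani and Ch. Makridakis, The effect of mesh modification in time on the error control of fully discrete approximations for parabolic equations, *Appl. Numer. Math.*, 67 (2013), pp. 35–63.

[4] M. Besier and W. Wollner, On the pressure approximation in nonstationary incompressible flow simulations on dynamically varying spatial meshes, *Int. J. Numer. Methods Fluids*, 69 (2012), pp. 1045–1064.

[5] S. C. Brenner, Poincaré–Friedrichs inequalities for piecewise $H^1$ functions, *SIAM J. Numer. Anal.*, 41 (2003), pp. 306–324.

[6] M. Camar-Eddine and P. Seppecher, Determination of the closure of the set of elasticity functionals, *Arch. Ration. Mech. Anal.*, 170 (2003), pp. 211–245.

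[7] A. Cangiani, E. H. Georgoulis and O. J. Sutton, Adaptive non-hierarchical Galerkin methods for parabolic problems with application to moving mesh and virtual element methods, *Math. Models Methods Appl. Sci.*, 31 (2021), pp. 711–751.

[8] K. Chrysafinos, Convergence of discontinuous Galerkin approximations of an optimal control problem associated to semilinear parabolic PDE's, *ESAIM: M2AN*, 44 (2010), pp. 189–206.

[9] K. Chrysafinos and E. N. Karatzas, Symmetric error estimates for discontinuous Galerkin approximations for an optimal control problem associated to semilinear parabolic PDE's, *Discrete Contin. Dyn. Syst. Ser. B*, 17 (2012), pp. 1473–1506.

[10] K. Chrysafinos and N. J. Walkington, Error estimates for the discontinuous Galerkin methods for parabolic equations, *SIAM J. Numer. Anal.*, 44 (2006), pp. 349–366.

[11] C. De Lellis and L. Székelyhidi Jr., The $h$-principle and the equations of fluid dynamics, *Bull. Amer. Math. Soc.*, 49 (2012), pp. 347–375.

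[12] R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, *Proc. Amer. Math. Soc.*, 17 (1966), pp. 413–415.

[13] T. Dupont, Mesh modification for evolution equations, *Math. Comp.*, 39 (1982), pp. 85–107.

[14] K. Eriksson and C. Johnson, Adaptive finite element methods for parabolic problems I: A linear model problem, *SIAM J. Numer. Anal.*, 28 (1991), pp. 43–77.

[15] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[16] I. Halperin, The product of projection operators, *Acta Sci. Math. (Szeged)*, 23 (1962), pp. 96–99.

[17] S. Karch, On mesh transfers and time error estimation in adaptive finite element methods for parabolic problems, arXiv:2611.29379, 2026.

[18] E. Kopecká and A. Paszkiewicz, Strange products of projections, *Israel J. Math.*, 219 (2017), pp. 271–286.

[19] T. Oikhberg, Products of orthogonal projections, *Proc. Amer. Math. Soc.*, 127 (1999), pp. 3659–3669.

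[20] S. Saraf, Acute and nonobtuse triangulations of polyhedral surfaces, *European J. Combin.*, 30 (2009), pp. 833–840.

[21] V. Thomée, *Galerkin Finite Element Methods for Parabolic Problems*, 2nd ed., Springer, 2006.

[22] N. J. Walkington, Compactness properties of the DG and CG time stepping schemes for parabolic equations, *SIAM J. Numer. Anal.*, 47 (2010), pp. 4680–4710.
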